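\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\AS}{\mathsf{AS}}
\newcommand{\Hk}{\cH_{n,s,k}^{W,B}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{A Short Proof that Sparsely Activated Networks Are Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

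\begin{abstract}
A ReLU network with one hidden layer is \emph{sparsely activated} if every input turns on at most $k$ of its hidden units. Awasthi, Dikkala, Kamath and Meka (COLT 2024) proved that such networks can be learned in quasi-polynomial time under the uniform distribution on the hypercube. Their proof uses the sensitivity of biased halfspaces, tail bounds on the output of the network, and a randomized reduction from noise sensitivity to average sensitivity.

We replace these three steps by one inequality on the edges of the cube. In a few lines it bounds the average sensitivity by $4k^2W^2$, where $W$ is the scale of the weights. This bound is sharp, and it does not involve the dimension, the width or the biases. The learning theorem follows at full strength, with the exponent of the dimension reduced to $O(k^2W^2/\eps)$ for error $\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}

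In the MLP layers of trained transformers, a typical input activates few hidden units, although different inputs activate different ones \citep{li2023lazy}. To ask whether this structure makes learning easier, \citet{adkm} introduced the following class of functions on $\cX=\{-1,1\}^n$.

\begin{definition}[Sparsely Activated Networks; \citealp{adkm}]\label{def:class}
Write $\sigma(z)=\max\{z,0\}$. For a network
\[
h(x)=\sum_{j=1}^s u_j\,\sigma(\ang{w_j,x}-b_j),
\]
let $R_x=\{j\in[s]:\ang{w_j,x}>b_j\}$ be the set of units \emph{active} at $x$. The network belongs to $\Hk$ if $|R_x|\le k$ for every $x\in\cX$, and
\[
\|u\|_\infty\max_j\|w_j\|_2\le W,\qquad \|u\|_\infty\max_j|b_j|\le B.
\]
\end{definition}

\paragraph{Learning under uniform distribution.}
The main theorem of \citet[Section~3]{adkm} states that $\Hk$ can be $(\eps,\delta)$-PAC learned under the uniform distribution with sample complexity and run-time
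\begin{equation}\label{eq:adkm}
O\!\left(n^{D}\,k^2(W\sqrt n+B)^2\,\frac{\log(1/\delta)}{\eps}\right),
\qquad
D=\Theta\!\left(\frac{k^8W^4\log^4(ns)+k^6B^4\log s}{\eps^2}\right).
\end{equation}
We give a short, self-contained proof of this theorem. The proof also lowers the exponent.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
The bound \eqref{eq:adkm} holds, and it remains true with the exponent $D=3\lfloor 4k^2W^2/\eps\rfloor$.
\end{theorem}

For fixed $k$, $W$ and $\eps$ the run-time is thus polynomial in $n$ and $B$, however wide the network is.

Both proofs approximate $h$ by a low-degree polynomial, and both start from the change in $h$ along an edge $\{x,x'\}$ of the cube. When $R_x\ne R_{x'}$, \citet{adkm} bound $(h(x)-h(x'))^2$ by $2h(x)^2+2h(x')^2$. This leaves three tasks. They count the edges on which the active set changes, using a halfspace estimate of \citet{kane}. They control $|h|$ by concentration and a union bound over active sets. Finally, since the resulting average sensitivity bound grows like $\sqrt n$, they pass to noise sensitivity by the random bucketing of \citet{peres}, with a second concentration argument for the bucketed weights.

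None of these tasks arises if one uses the fact that $\sigma$ is $1$-Lipschitz. Flipping $x_i$ changes the contribution of unit $j$ by at most $2|u_jw_{ji}|$, \emph{even if the flip switches the unit on or off}. We charge this change to an endpoint of the edge at which the unit is active. Each vertex then pays for at most $k$ units, and the charges of one unit over all $n$ directions form a vector of length at most $2W$. This gives average sensitivity at most $4k^2W^2$ (Lemma~\ref{lem:as}), and low-degree approximation follows by Markov's inequality. The only outside results we use are Parseval's identity and, to estimate Fourier coefficients from samples, Hoeffding's inequality.

\subsection{Related Work}

The model, the theorem and the plan of proving it through Fourier concentration are due to \citet{adkm}, who follow the noise sensitivity method of \citet{kos}. We know of no other earlier proof. The same paper has hardness results and a Rademacher bound for general distributions, which we do not revisit. \citet{li2026} recently sharpened the Rademacher bound; their results are statistical and do not address run-time. They also note that a network which is $k$-sparse on a whole Euclidean ball is $kW$-Lipschitz there. A Lipschitz bound on $h$ alone would not suffice for us, since parity is $1$-Lipschitz on $\cX$ in the Euclidean metric and has average sensitivity $n$.

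The low-degree algorithm is due to \citet{lmn}, and its use for functions of small average sensitivity is textbook material \citep[Chapter~3]{odonnell}. Charging an edge to one endpoint is also a known device. It underlies the Poincar\'e inequality for convex functions of independent variables, where a decrease is bounded by the gradient at the higher endpoint; see \citet{ledoux} and \citet[Chapter~3]{blm}. The closest precedent in learning theory is \citet[Section~4.2]{fv}. They bound the total influence of self-bounding functions by such charging, and so obtain a simple proof of a low-degree approximation that \citet{ckkl} had derived from noise stability. Our contribution is to observe that, applied to each unit separately, this device handles sparsely activated networks with output weights of either sign.

\section{Preliminaries}\label{sec:prelims}

Throughout, $x$ is uniform on $\cX$, and $x^{\oplus i}$ is obtained from $x$ by negating coordinate $i$. For $f:\cX\to\R$ we write $\|f\|_2^2=\E_x f(x)^2$. An algorithm \emph{$(\eps,\delta)$-PAC learns} a class $\cH$ under the uniform distribution if, for every $h\in\cH$, given independent examples $(x,h(x))$, it outputs with probability at least $1-\delta$ a function $g$ of loss $\frac12\|g-h\|_2^2\le\eps$. We take $\eps>0$ and $0<\delta\le1/2$, and $\log$ has base~$2$. Run-time counts arithmetic operations, up to an additive constant.

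We use the inequality of \citet{hoeffding} in the following form. The average of $m$ independent random variables with values in an interval of length $L$ exceeds its expectation by $\tau$ or more with probability at most $\exp(-2m\tau^2/L^2)$, and the same holds for the lower tail.

\subsection{Fourier Analysis and the Low-Degree Algorithm}

Both statements in this subsection are standard, and we include their proofs for completeness. The monomials $\chi_T(x)=\prod_{i\in T}x_i$, $T\subseteq[n]$, are an orthonormal basis of the functions on $\cX$. So $f=\sum_T\hat f(T)\chi_T$ with $\hat f(T)=\E_x f(x)\chi_T(x)$, and Parseval's identity reads $\|f\|_2^2=\sum_T\hat f(T)^2$. The \emph{average sensitivity} of $f$ is
\[
\AS(f)=\sum_{i=1}^n\E_x\left(\frac{f(x)-f(x^{\oplus i})}{2}\right)^2 .
\]

\begin{claim}\label{claim:tail}
For every $f:\cX\to\R$ and integer $d\ge0$, we have $\sum_{|T|>d}\hat f(T)^2\le\AS(f)/(d+1)$.
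\end{claim}

\begin{proof}
We have $\frac12(f(x)-f(x^{\oplus i}))=\sum_{T\ni i}\hat f(T)\chi_T(x)$. Applying Parseval and summing over $i$ gives $\AS(f)=\sum_T|T|\,\hat f(T)^2\ge(d+1)\sum_{|T|>d}\hat f(T)^2$.
\end{proof}

\begin{lemma}[Low-degree algorithm; \citealp{lmn}]\label{lem:lmn}
Let $d\ge0$ be an integer. Suppose that every $h\in\cH$ satisfies $|h|\le C$ on $\cX$ and $\sum_{|T|>d}\hat h(T)^2\le\eps$. Then $\cH$ can be $(\eps,\delta)$-PAC learned under the uniform distribution with sample complexity and run-time $O(n^{3d}C^2\log(1/\delta)/\eps)$.
\end{lemma}

\begin{proof}
If $C^2\le\eps$, output $0$. Otherwise, let $N\le n^d+1$ be the number of sets $T$ with $|T|\le d$, and draw $m=\lceil 2NC^2\ln(2N/\delta)/\eps\rceil$ examples. Output $g=\sum_{|T|\le d}c_T\chi_T$, where $c_T$ is the sample average of $h(x)\chi_T(x)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $N$ estimates satisfy $|c_T-\hat h(T)|\le\sqrt{\eps/N}$. In that case
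\[
\|g-h\|_2^2=\sum_{|T|\le d}(c_T-\hat h(T))^2+\sum_{|T|>d}\hat h(T)^2\le2\eps .
\]
Each nonconstant monomial is computed from a smaller one by one multiplication, so the run-time is $O(mN)=O(N^3C^2\log(1/\delta)/\eps)$.
\end{proof}

\section{Learning over Uniform Distribution}\label{sec:uniform}

\begin{theorem}\label{thm:main}
Let $d=\lfloor4k^2W^2/\eps\rfloor$. The class $\Hk$ can be $(\eps,\delta)$-PAC learned under the uniform distribution on $\cX$ with sample complexity and run-time
\[
O\!\left(n^{3d}\,k^2(W\sqrt n+B)^2\,\frac{\log(1/\delta)}{\eps}\right).
\]
In particular, it can be learned within the bound \eqref{eq:adkm}.
\end{theorem}

In view of Section~\ref{sec:prelims}, what remains is to bound the average sensitivity.

\begin{lemma}\label{lem:as}
Every $h\in\Hk$ satisfies $\AS(h)\le4k^2W^2$.
\end{lemma}

\begin{proof}
Define $a(x)\in\R^n$ by $a_i(x)=\sum_{j\in R_x}|u_jw_{ji}|$. It is a sum of $|R_x|$ vectors, of lengths $|u_j|\,\|w_j\|_2\le W$, so $\|a(x)\|_2\le W|R_x|$.

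Since $\sigma$ is $1$-Lipschitz, flipping $x_i$ changes the term $u_j\sigma(\ang{w_j,x}-b_j)$ by at most $2|u_jw_{ji}|$. If $j\notin R_x\cup R_{x^{\oplus i}}$, the term is zero at both points. Hence
\begin{equation}\label{eq:edge}
\tfrac12\,|h(x)-h(x^{\oplus i})|\;\le\;a_i(x)+a_i(x^{\oplus i}).
\end{equation}
Square this, use $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$, and note that $x^{\oplus i}$ is uniform when $x$ is:
\begin{equation}\label{eq:moment}
\AS(h)\;\le\;\sum_{i=1}^n\E_x\left[2a_i(x)^2+2a_i(x^{\oplus i})^2\right]
\;=\;4\E_x\|a(x)\|_2^2\;\le\;4W^2\E_x|R_x|^2 .
\end{equation}
Finally, $|R_x|\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h\in\Hk$. Claim~\ref{claim:tail} and Lemma~\ref{lem:as} give
\begin{equation}\label{eq:tail}
\sum_{|T|>d}\hat h(T)^2\le\frac{4k^2W^2}{d+1}\le\eps .
\end{equation}
By Cauchy--Schwarz, $|h(x)|\le|R_x|(W\sqrt n+B)$. So Lemma~\ref{lem:lmn} applies with $C=k(W\sqrt n+B)$ and gives the stated complexity.

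To recover \eqref{eq:adkm}, we may assume $n\ge2$, as the exponent is irrelevant for $n=1$. Since $d$ is a nonnegative integer,
\[
3d\le3d^2\le\frac{48k^4W^4}{\eps^2}\le48\cdot\frac{k^8W^4\log^4(ns)+k^6B^4\log s}{\eps^2}. \qedhere
\]
\end{proof}

The proof of the main theorem is now complete. \citet{adkm} also mention two extensions, to sparsity that holds with high probability and to agnostic learning. The argument above yields a version of each.

\begin{remark}[Sparsity on average]\label{rem:average}
Theorem~\ref{thm:main} remains true if the condition $|R_x|\le k$ for all $x$ is weakened to $\E_x|R_x|^2\le k^2$. Indeed, \eqref{eq:moment} did not use sparsity, so \eqref{eq:tail} still holds. The labels now satisfy only $\E_x h(x)^2\le C^2$, so in Lemma~\ref{lem:lmn} we let $c_T$ be a median of $r=\lceil8\ln(N/\delta)\rceil$ independent averages of $\lceil4NC^2/\eps\rceil$ examples each. By Chebyshev's inequality, each average is off by more than $\sqrt{\eps/N}$ with probability at most $1/4$. By Hoeffding's inequality, the median is off by that much with probability at most $e^{-r/8}\le\delta/N$. The rest of the proof is unchanged.

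For example, $\Pr_x[|R_x|>k]\le k^2/s^2$ implies $\E_x|R_x|^2\le2k^2$, so such networks are covered with $2k$ in place of $k$.
\end{remark}

\begin{remark}[Agnostic learning]
Let $(x,y)$ have any distribution with $x$ uniform and $|y|\le C$. Put $f(x)=\E[y\mid x]$ and $\cL(g)=\frac12\E(g(x)-y)^2$. Run on these examples, with $d$ as in Theorem~\ref{thm:main}, the algorithm of Lemma~\ref{lem:lmn} estimates the coefficients of $f$. By \eqref{eq:tail} and the triangle inequality, the part of $f$ of degree above $d$ has norm at most $\|f-h\|_2+\sqrt\eps$ for every $h\in\Hk$. So with probability at least $1-\delta$ we have $\|g-f\|_2^2\le\eps+(\|f-h\|_2+\sqrt\eps)^2$ for all such $h$. Adding $\E(y-f(x))^2$ to both sides and using $\|f-h\|_2^2\le2\cL(h)$ gives
\[
\cL(g)\le\cL(h)+\sqrt{2\eps\,\cL(h)}+\eps .
\]
\end{remark}

\section{Lower Bounds on Sensitivity and Degree}\label{sec:lower}

Lemma~\ref{lem:as} is sharp, including its constant. To see this we use the simulation of juntas from \citet[Section~4]{adkm}, after lowering its thresholds by one, rescaling it, and repeating each unit $k$ times.

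\begin{proposition}\label{prop:tight}
Let $1\le p\le n$, $s\ge k2^p$ and $B\ge W\sqrt p$. Then $h(x)=\frac{2kW}{\sqrt p}\,x_1\cdots x_p$ belongs to $\Hk$. It has $\AS(h)=4k^2W^2$, and every polynomial $g$ of degree less than $p$ has $\frac12\|g-h\|_2^2\ge2k^2W^2/p$.
\end{proposition}

\begin{proof}
For $z\in\{-1,1\}^p$, the unit $\sigma\big(\sum_{i\le p}z_ix_i-(p-2)\big)$ equals $2$ when $(x_1,\dots,x_p)=z$ and is inactive otherwise. For each $z$, take $k$ copies of this unit with output weight $Wz_1\cdots z_p/\sqrt p$, and pad with zero units to width $s$. This network computes $h$, and exactly $k$ units are active on every input. Its weight scale is $W$, and its bias scale is $W|p-2|/\sqrt p\le B$. The last two assertions hold because $h$ is a monomial of degree $p$ with squared coefficient $4k^2W^2/p$.
\end{proof}

Thus, when $n$, $s$ and $B$ are large enough, polynomials of loss at most $\eps$ need degree at least $2k^2W^2/\eps-1$. Theorem~\ref{thm:main} uses degree at most $4k^2W^2/\eps$.

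For general algorithms, \citet{adkm} show that the conjectured hardness of learning juntas rules out run-time $n^{o(\log s)}$ when $k=1$, $W=\sqrt{\log s}$ and $B=\log s$. For these parameters and constant $\eps$ and $\delta$, Theorem~\ref{thm:main} gives the matching run-time $n^{O(\log s)}$, whereas the exponent in \eqref{eq:adkm} is $\Theta(\log^2 s\,\log^4(ns))$.

\section{Discussion \& Future Directions}\label{sec:discussion}

Sparsely activated networks are learnable under the uniform distribution because of inequality \eqref{eq:edge}: the change along an edge is controlled by the weights of the units active at its ends. The proof of that inequality uses only that $\sigma$ is $1$-Lipschitz and vanishes on $(-\infty,0]$. It needs no information about how often the active set changes.

We leave two questions open. The example in Proposition~\ref{prop:tight} has width exponential in its degree, so a smaller degree may suffice for narrow networks; what is the right dependence on $s$? Also, we made no attempt to optimize the number of samples, which may be far smaller than the run-time.

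\end{document}
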